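# Limits of false discovery control in large-scale testing of cross-covariance functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of $p$ random curves can be estimated by testing all of its cross-covariance functions at once. Fang, Jiang and Qiao (2024) state that their Hilbert–Schmidt procedure controls false discoveries when the normal scores of the statistics have correlations bounded away from one and each statistic has at most a certain power of $p$ appreciably correlated neighbours. They also propose an extension to the supremum norm. We determine how far such guarantees can go when $p$ grows at most polynomially in the sample size, the curves are uniformly sub-Gaussian, and the null spectra are nondegenerate with polynomial decay. For the Hilbert–Schmidt norm, a bound on the number of neighbours guarantees control of the false discovery proportion if and only if it is $o(\sqrt{\log p})$. In particular, the assertion about this proportion in their main theorem is false. For each $L_r$ norm with $2<r<\infty$, the false discovery rate can be arbitrarily close to one under their conditions. For the supremum norm, it can tend to one although every correlation is polynomially small in $p$. The examples use bounded non-Gaussian curves and persist with exact p-values.

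**Keywords:** False discovery proportion; Functional covariance model; Gaussian correlation inequality; Supremum norm; Tail dependence.

## 1 Introduction

Neuroimaging studies record a curve at each of many brain regions. The data are $n$ independent copies of $\mathbf X(\cdot)=\{X_1(\cdot),\dots,X_p(\cdot)\}^{\rm T}$ on $\mathcal U=[0,1]$, and $p$ may exceed $n$. The functional covariance network joins regions $j$ and $k$ when $\Sigma_{jk}(u,v)={\rm Cov}\{X_j(u),X_k(v)\}$ is not identically zero. Estimating it amounts to testing the $Q=p(p-1)/2$ hypotheses
$$H_{0,jk}:\Sigma_{jk}\equiv0,\qquad 1\le j<k\le p.$$

Fang, Jiang and Qiao (2024), henceforth FJQ, use the Hilbert–Schmidt norm of each sample cross-covariance function, followed by a truncated version of the rule of Benjamini and Hochberg (1995). To describe dependence, they transform each statistic to a standard normal score and restrict the correlations between scores. Their Theorem 2 asserts control of both the false discovery rate (FDR) and the false discovery proportion (FDP). Their Remark 1 and Section 7 propose the same procedure with the supremum norm, for curves with local spikes.

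A correlation between scores is determined mainly by typical values of the statistics, whereas discoveries come from extreme values. For a bivariate normal pair, the first determines the second. For norms of random functions it need not, because a norm can owe its typical values and its extreme values to different coordinates. We ask how much the correlations can still guarantee, and obtain three answers under the regularity conditions of Section 2.

- For the Hilbert–Schmidt norm, FDP control can fail with $\delta\sqrt{\log p}$ neighbours per statistic, however small $\delta$ and the fixed bound on the correlations are. This refutes the FDP assertions of Theorems 2 and 4 of FJQ.
- This order is sharp. With $o(\sqrt{\log p})$ neighbours, the FDP and FDR are controlled, however strongly the neighbours are correlated.
- No stronger norm in the $L_r$ scale admits even the FDR guarantee. For $2<r<\infty$, the FDR can be arbitrarily close to one. For $r=\infty$, it can tend to one when no statistic has any neighbour.

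Neighbourhood conditions of this kind go back to Liu (2013) and Cai and Liu (2016), whose statistics are asymptotically jointly normal. Chang et al. (2024) imposed them on normal scores of maximum-type statistics. Clarke and Hall (2009) related the behaviour of multiple tests to the clustering of exceedances. For p-values with a freely chosen joint law, Hommel (1983) and Guo and Rao (2008) inflated the error rate by using clusters of many sizes. We borrow that idea, and show how to realize it with norms of sample cross-covariances whose scores are almost uncorrelated. For scalar Gaussian statistics under unrestricted correlation, Dobriban (2026) showed that the Benjamini–Hochberg rule can exceed its level, and Lei (2026) showed that the inflation factor is unbounded as the level tends to zero; see also Wei (2026). Our examples for $r>2$ give FDR near one at any fixed level. Our positive result uses Royen's (2014) theorem, made quantitative by the method of De, Nadimpalli and Servedio (2022).

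Section 2 treats the Hilbert–Schmidt norm and Section 3 the stronger norms. Section 4 constructs the examples, and Section 5 lists what remains open. The proofs are in the Supplementary Material.

Throughout, $n,p\to\infty$ with $p\lesssim n^\kappa$ for a fixed $\kappa>0$, and the law of $\mathbf X$ may depend on $n$. We write $L=\log Q$ and $\bar\Phi=1-\Phi$. The symbols $\|\cdot\|_r$, $|\cdot|_r$ and $\|\cdot\|_{\mathcal S}$ denote the $L_r$ norm, the entrywise $\ell_r$ norm and the Hilbert–Schmidt norm. Positive constants $c,C$ may change from line to line. If $Y,Y'$ have continuous distribution functions $F,F'$, their *score correlation* is ${\rm Corr}[\Phi^{-1}\{F(Y)\},\Phi^{-1}\{F'(Y')\}]$.

## 2 Test with the Hilbert–Schmidt norm

### 2.1 The procedure and its conditions

Index the pairs $j<k$ by $q$, and let $\mathcal H_0$ be the set of the $Q_0$ true nulls. Put $\widetilde X_{ij}=X_{ij}-\bar X_j$ and $\widehat\Sigma_q=(n-1)^{-1}\sum_i\widetilde X_{ij}\otimes\widetilde X_{ik}$. For $r\in[2,\infty]$, define
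$$N_q=\sqrt n\,\|\widehat\Sigma_q\|_r,\qquad {\rm pv}_q=\mathbb P(\|\widehat G_q\|_r\ge N_q\mid\text{data}).$$
Here $\widehat G_q=n^{-1/2}\sum_i g_i^*(\widetilde X_{ij}\otimes\widetilde X_{ik}-\widehat\Sigma_q)$, with independent standard normal $g_i^*$. For $r=2$, this is FJQ's p-value from the chi-square mixture with estimated eigenvalues. For $r=\infty$, it is the parametric bootstrap that they suggest.

Let $R(\tau)$ count the p-values that are at most $\tau$, and let $R_0(\tau)$ count the null ones among them. On the p-value scale, Algorithm 1 of FJQ at level $\alpha\in(0,1)$ rejects when ${\rm pv}_q\le\hat\tau$, where
$$\hat\tau=\sup\{\tau\in[\tau_*,1/2]:Q\tau\le\alpha(R(\tau)\vee1)\},\qquad \tau_*=\bar\Phi(\sqrt{2L-2\log L}).\tag{1}$$
If the set is empty, $\hat\tau=\bar\Phi(\sqrt{2L})$. Note that $Q\tau_*\sim\{L/(4\pi)\}^{1/2}$. We set ${\rm FDP}=R_0(\hat\tau)/\{R(\hat\tau)\vee1\}$ and ${\rm FDR}=\mathbb E({\rm FDP})$.

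Let $Z_j=X_j-\mathbb EX_j$ and $z_q=Z_j\otimes Z_k$. Let $\Gamma_q$ be the covariance operator of $z_q$, with eigenvalues $\lambda_{qm}$, and let $F_q$ be the distribution function of $N_q$. The constants in the following conditions do not depend on $n,j,k$ or $q$.

**Condition 1.** $\sup_{u,v}\mathbb E\{Z_j^2(u)Z_k^2(v)\}\le C$ for all $j,k$, and $\mathbb E\exp\langle x,Z_j\rangle\le\exp(C\langle x,\Sigma_{jj}x\rangle)$ for all $x\in L_2(\mathcal U)$.

**Condition 2.** For $q\in\mathcal H_0$, $\lambda_{q1}>\lambda_{q2}>\dots>0$ and $\lambda_{qm}\le Cm^{-\eta}$, where $\eta>1$.

**Condition 3.** For $q\in\mathcal H_0$, $\lambda_{q1}\ge c$. Every $F_q$ is continuous.

Conditions 1 and 2 are FJQ's Conditions 1–4 with uniform constants. Condition 3 adds nondegeneracy, and the continuity that makes $\zeta_q=\Phi^{-1}\{F_q(N_q)\}$ standard normal.

For $\gamma>0$, call $q\ne q'$ *neighbours* if $|{\rm Corr}(\zeta_q,\zeta_{q'})|\ge L^{-2-\gamma}$. Let $\Delta(\gamma)$ be the largest number of neighbours of any $q$, and let $\bar\varrho=\max_{q\neq q'}|{\rm Corr}(\zeta_q,\zeta_{q'})|$. FJQ assume that
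$$\bar\varrho\le c_\zeta<1,\qquad \Delta(\gamma)=o(p^{2\nu})\quad\text{for some }\gamma>0\text{ and }0<\nu<\frac{1-c_\zeta}{1+c_\zeta}.\tag{2}$$
For $r=2$, their Theorem 2 concludes that ${\rm FDR}\le\alpha Q_0/Q+o(1)$ and that
$$\mathbb P({\rm FDP}>\alpha Q_0/Q+\varkappa)\to0\quad\text{for every }\varkappa>0.\tag{3}$$

### 2.2 The sharp number of neighbours

A *regular null model* is a sequence of laws satisfying Conditions 1–3 under which the curves are continuous and uniformly bounded and all $Q$ null hypotheses hold.

**Theorem 1.** *Let $r=2$ and fix $\alpha\in(0,1)$.*

*(i) For any $c_\zeta\in(0,1)$ and $\delta>0$, there is a regular null model with $\liminf\mathbb P({\rm FDP}=1)>0$ such that, for each $\gamma>0$ and all large $n$,*
$$\bar\varrho\le c_\zeta,\qquad\Delta(\gamma)\le\delta\sqrt L.$$

*(ii) Let $p$ run through powers of two. For any $\epsilon>0$, there is a regular null model with $\limsup\bar\varrho<1$, with $\Delta(\gamma)=O(\sqrt L)$ for each $\gamma>0$, and with $\liminf\mathbb P({\rm FDP}=1)\ge\alpha/(1+\alpha)-\epsilon$.*

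**Remark 1.** These models satisfy (2) and violate (3). Taking the contamination to be zero, they also violate the FDP assertion of FJQ's Theorem 4. FJQ's proof applies bivariate normal tail bounds to $(\zeta_q,\zeta_{q'})$, but only the margins of this pair are normal. When every null is true, $\mathbb P({\rm FDP}=1)={\rm FDR}$. For small $\alpha$, the failure probability in (ii) is therefore nearly the largest that is compatible with ${\rm FDR}\le\alpha$.

The next theorem shows that no smaller order of $\Delta(\gamma)$ admits such an example.

**Theorem 2.** *Let $r=2$, suppose that Conditions 1–3 hold, and fix $\gamma>0$.*

*(i) If $\Delta(\gamma)=o(\sqrt{\log p})$, then (3) holds and ${\rm FDR}\le\alpha Q_0/Q+o(1)$.*

*(ii) For arbitrary $\Delta(\gamma)$, if $\omega_n/\{1+\Delta(\gamma)\}\to\infty$, then $\mathbb P\{{\rm FDP}>\alpha Q_0/Q+\varkappa,\ R(\hat\tau)\ge\omega_n\}\to0$ for every $\varkappa>0$.*

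**Remark 2.** Under Conditions 1–3, a bound $\Delta(\gamma)\le D_n$ therefore guarantees (3) if and only if $D_n=o(\sqrt{\log p})$. Adding a fixed bound $\bar\varrho\le c_\zeta$ does not change this threshold. By (ii), larger neighbourhoods are harmless when the number of discoveries is of larger order still.

To prove Theorem 2, we must show that non-neighbours are almost independent in the tails. The following property of Hilbert norms makes this possible.

**Proposition 1.** *Let $G,G'$ be nonzero, centred, jointly Gaussian elements of separable Hilbert spaces, with cross-covariance operator $\mathcal C$. If the score correlation of $\|G\|$ and $\|G'\|$ is at most $\varrho\in(0,1]$, then, for a universal constant $C$,*
$$\|\mathcal C\|_{\mathcal S}^2\le C\varrho\log^2(2/\varrho)\,\mathbb E\|G\|^2\,\mathbb E\|G'\|^2 .$$

## 3 Tests with stronger norms

**Theorem 3.** *Let $2<r<\infty$, and fix $\alpha,c_\zeta,\epsilon\in(0,1)$ and $\nu>0$. There is a regular null model with $\bar\varrho\le c_\zeta$ for large $n$, with $\Delta(\gamma)=o(p^{2\nu})$ for each $\gamma>0$, and with $\liminf{\rm FDR}\ge1-\epsilon$.*

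**Theorem 4.** *Let $r=\infty$ and fix $\alpha\in(0,1)$. There are a constant $\delta>0$, depending only on $\kappa$, and a regular null model such that $\bar\varrho\le p^{-\delta}$ for large $n$ and ${\rm FDR}\to1$.*

In Theorem 4, $\Delta(\gamma)=0$ eventually for every $\gamma$. Hence no choice of $c_\zeta,\nu,\gamma$ in (2) justifies the supremum-norm procedure, and Theorem 2(i) does not extend to it.

**Remark 3.** Theorems 1, 3 and 4 remain true when ${\rm pv}_q$ is replaced by the exact p-value $1-F_q(N_q)$. More accurate calibration of the individual tests does not remove the failure.

## 4 Construction of the examples

Each curve will be a sum of spikes with random signs, arranged in layers. Layer 0 has many low spikes whose signs are independent across nodes. It determines the typical size of a statistic, and so makes the score correlations small. In each other layer, whole classes of pairs share the same products of signs.

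When $r>2$, an extreme norm comes from a single coordinate. By trading the number of spikes against their height, we make each layer dominate the tail at the level where one of its classes suffices to trigger (1). Every layer then gives an independent chance, of order $\alpha$, of a false discovery.

A *character* is a finite product of members of a family of independent uniform signs. Two distinct nonconstant characters are independent uniform signs.

**Lemma 1.** *Let $2\le h\le P$ be powers of two, let $M\ge1$, and split $P$ nodes into two equal halves. There are distinct nonconstant characters $s_{jm}$ ($j\le P$, $m\le M$), independent in $m$ for each $j$, and a partition of the pairs of nodes into classes of size $h/2$ or $h$, with the following properties.*

*(i) Pairs $\{j,k\}$ in different classes have no product $s_{jm}s_{km'}$ in common.*

*(ii) The $P^2/4$ crossing pairs, which have one node in each half, form a union of classes. All pairs in such a class have the same $M^2$ distinct products.*

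*(iii) If $M=1$, the product is the same throughout each class, and there are at least $(1-4/h)P^2/h$ classes.*

The model has integer parameters $K,J,M_0,\dots,M_J$, powers of two $h_1,\dots,h_J$, and heights $b_0,\dots,b_J\in[b_0,1]$. Put $d=\sum_{l=0}^JM_l$ and $d_1=d-M_0$. We always take $b_0\in(0,1)$ fixed and $d\le n^{1/100}$. When $r<\infty$, we take $d$ fixed.

Split $\{1,\dots,d\}$ into consecutive layers of sizes $M_0,\dots,M_J$, and let $l(a)$ be the layer of $a$. Let $P$ be the power of two in $(p/(2K),p/K]$. Choose $K$ disjoint groups of $P$ nodes, each split once into halves. For every group and every layer $l\ge1$, take the signs $s_{ja}$ from an independent copy of Lemma 1 with $(h,M)=(h_l,M_l)$. All remaining signs $s_{ja}$, including those with $a>d$, are new independent signs.

Let $f_a$, $a\ge1$, be tent functions on disjoint intervals of length $1/(2a^2)$, scaled so that $\|f_a\|_r=1$. The main part of the $j$th curve is
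$$X_j^\circ=\sum_{a\le d}b_{l(a)}s_{ja}f_a .$$
Conditions 2 and 3 require distinct positive eigenvalues and continuous laws. We therefore use the small perturbation
$$X_j=U_j\Big(\sum_{a\le d}\theta_{ja}b_{l(a)}s_{ja}f_a+n^{-2}\sum_{a>d}\theta_{ja}2^{-a}s_{ja}f_a\Big).\tag{4}$$
The $U_j$ are uniform on $[1-n^{-2},1]$, independent of each other and of the signs. The $\theta_{ja}$ are constants in the same interval.

**Proposition 2.** *For suitable $\theta_{ja}$, (4) is a regular null model. When $r=\infty$, its constants depend only on $b_0$.*

For a nonconstant character $\chi$, let $\xi_\chi$ be $n^{-1/2}$ times its sum over the subjects. Let $g_\chi$ be independent standard normal variables, one for each such character. For $q=(j,k)$, define
$$V_q(\xi)=\big(b_{l(a)}b_{l(a')}\xi_{s_{ja}s_{ka'}}\big)_{a,a'\le d},\qquad N_q^G=|V_q(g)|_r,\qquad H_q(x)=\mathbb P(N_q^G\ge x).$$

**Proposition 3.** *In model (4), the following hold with $t_n=n^{-1/7}$.*

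*(i) With probability tending to one, both ${\rm pv}_q$ and $1-F_q(N_q)$ are at most $H_q(|V_q(\xi)|_r-t_n)+Q^{-2}$ for all $q$.*

*(ii) Uniformly in $q\neq q'$, ${\rm Corr}(\zeta_q,\zeta_{q'})$ is within $O(n^{-1/20})$ of the score correlation of $N_q^G$ and $N_{q'}^G$.*

*(iii) For each $\gamma>0$ and all large $n$, $\Delta(\gamma)\le h_1+\dots+h_J$.*

*(iv) If $r<\infty$, then $\limsup_n\bar\varrho\to0$ as $M_0\to\infty$ with $d_1$ and $b_0$ fixed. If $r=\infty$ and $b_0=1/2$, then $\bar\varrho\le C(d_1M_0^{-1/64}+n^{-1/20})$.*

## 5 Discussion

For the Hilbert–Schmidt norm, score correlations below $L^{-2-\gamma}$ force approximate independence in the relevant tails, but a fixed bound on them does not. The truncation at $\tau_*$ in (1) then protects against clusters of size $o(\sqrt{\log p})$ and no more. For the supremum norm, even polynomially small correlations can hide clusters of many sizes.

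Three questions are not settled here. First, Theorem 1 concerns the FDP, and we do not know whether the FDR bound holds for $r=2$ under Conditions 1–3 and (2). Second, our examples are not Gaussian, so they do not refute FJQ's Theorem 5 on Gaussian functional graphical models. Third, we have not treated $1\le r<2$.

# Supplementary material

Section A proves the theorems, and Section B proves the propositions and lemmas. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$, uniformly in the indices. An event is negligible if its probability is. Since $p\lesssim n^\kappa$, multiplication by a power of $Q$ preserves negligibility, and $L\lesssim\log n$.

We use five published results.

**(T1)** A sum of independent centred vectors in $\mathbb R^D$, each of norm at most $\beta$, can be coupled with a Gaussian vector of the same covariance so that their distance exceeds a given $t>0$ with probability at most $CD^3\exp\{-t/(CD^3\beta)\}$ (Zaitsev, 1987, with Strassen's coupling theorem).

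**(T2)** Suppose independent centred elements of a Hilbert space have norms at most $\beta$ and total mean square $v$. Their sum has norm above $t$ with probability at most $2\exp\{-t^2/(2v+2\beta t)\}$ (Pinelis, 1994).

**(T3)** Centred Gaussian elements with covariances $\Gamma,\Gamma'$ can be coupled so that their difference is Gaussian with mean square at most ${\rm tr}|\Gamma-\Gamma'|$ (Powers and Størmer, 1970). Recall also that a centred Gaussian element of mean square $v$ has norm at most $\sqrt v\log n$ outside a negligible event.

**(T4)** Multiply the cross-covariance of a centred Gaussian pair $(G,G')$ by $\rho\in[0,1]$, keeping the marginals fixed. Then $\mathbb P_\rho(\|G\|\le x,\|G'\|\le y)$ is nondecreasing in $\rho$. This is proved for finite intersections of symmetric slabs by Royen (2014) and Latała and Matlak (2017), and a ball is a decreasing limit of these.

**(T5)** A Sobolev function $W$ of independent standard normals satisfies $\mathbb E|W-\mathbb EW|^k\le C_k\mathbb E|\nabla W|^k$ for $k\ge1$, in any dimension (Pisier, 1986).

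## A Proofs of main theoretical results

### A.1 Two observations used in the examples

First, suppose that all nulls hold and that $R(\tau)\ge Q\tau/\alpha$ for some $\tau\in[\tau_*,1/2]$. Then $\hat\tau\ge\tau$, so something is rejected and ${\rm FDP}=1$.

Second, (T1) with $D=1$ gives $\mathbb P\{|\xi_\chi|\ge x+O(t_n)\}=\{2+o(1)\}\bar\Phi(x)$ for $0\le x=O(\sqrt L)$. The $\xi_\chi$ are pairwise independent. Let $\mathcal X$ be a set of nonconstant characters with $\liminf 2|\mathcal X|\bar\Phi(x)\ge\mu$. The second moment inequality then gives
$$\liminf\mathbb P\Big\{\max_{\chi\in\mathcal X}|\xi_\chi|\ge x+O(t_n)\Big\}\ge\frac{\mu}{1+\mu}.\tag{S.1}$$

### A.2 Proof of Theorem 1

Take $J=M_1=b_1=1$, keep $K$ and $M_0$ fixed, and write $h=h_1\asymp\sqrt L$. Then $(N_q^G)^2$ has the law of $\chi_1^2+B$, where $B=b_0^2\chi^2_{2M_0}+b_0^4\chi^2_{M_0^2}$ and the three chi-squares are independent.

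The $\chi_1^2$ survival function is log-convex on $[0,\infty)$. Therefore
$$\mathbb P(\chi_1^2>y+t)\ge\mathbb P(\chi_1^2>y)\,\mathbb P(\chi_1^2>t)\qquad(y\in\mathbb R,\ t\ge0).\tag{S.2}$$
Thus $\mathbb P(\chi_1^2>y-t)/\mathbb P(\chi_1^2>y)$ is at most $C\sqrt{1+t}\,e^{t/2}$, and it tends to $e^{t/2}$ as $y\to\infty$. Dominated convergence gives Zolotarev's (1961) formula: as $x\to\infty$,
$$H_q(x)=\{\Lambda+o(1)\}\,2\bar\Phi(x),\qquad \Lambda=\mathbb Ee^{B/2}=(1-b_0^2)^{-M_0}(1-b_0^4)^{-M_0^2/2}.$$

Fix $\Lambda'>\Lambda$. Put $\tau=\alpha Kh/(2Q)$, and define $x$ by $2\Lambda'\bar\Phi(x)=\tau$. For each group, consider the event that $|\xi_\chi|\ge x+t_n$ for the product $\chi$ of one of its classes. These $K$ events are independent. By Lemma 1(iii), (S.1) applies to each with
$$\mu=\liminf\frac{P^2\tau}{h\Lambda'}=\liminf\frac{\alpha KP^2}{2Q\Lambda'}\ge\frac{\alpha}{4K\Lambda'} .$$
Suppose that all $K$ events occur, together with the event in Proposition 3(i). Then at least $Kh/2=Q\tau/\alpha$ p-values are at most $H_q(x)+Q^{-2}\le\tau$. Hence, provided that $\tau\ge\tau_*$,
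$$\liminf\mathbb P({\rm FDP}=1)\ge\{\mu/(1+\mu)\}^K .$$

For (i), let $h$ be the power of two in $(\delta\sqrt L/2,\delta\sqrt L]$, and let $K=\lceil2/(\alpha\delta)\rceil$. Then $Q\tau\ge\sqrt L/2>Q\tau_*$ for large $n$. Take $b_0=1/2$ and $M_0$ large. Proposition 3(iii) and (iv) give the bounds on $\Delta(\gamma)$ and $\bar\varrho$.

For (ii), take $K=M_0=1$, so that $P=p$. Let $h$ be the power of two in $(\sqrt L/\alpha,2\sqrt L/\alpha]$. Again $\tau\ge\tau_*$, and now $\mu=\alpha/\Lambda'$. A small $b_0$ allows $\Lambda'$ to be arbitrarily close to one.

For two pairs in one class, $N_q^G$ and $N_{q'}^G$ have the same marginal law and are not almost surely equal. Their joint law does not depend on $n$, so their score correlation is a constant in $[0,1)$, nonnegativity following from (T4). For all other $q\ne q'$, they are independent. Proposition 3(ii) and (iii) finish the proof. $\square$

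### A.3 Proof of Theorem 2

Let $(G_q)_{q\in\mathcal H_0}$ be centred and jointly Gaussian, with the same covariance operators $\mathcal C_{qq'}$ as $(z_q)_{q\in\mathcal H_0}$. Write $T_q=N_q^2$, $Y_q=\|G_q\|_2^2$, $S_q(y)=\mathbb P(Y_q>y)$ and $\Delta=\Delta(\gamma)$. Condition on all but the leading coordinate of $G_q$. Then (S.2) and Condition 3 give
$$S_q(y+t)\ge S_q(y)\,\mathbb P(\chi_1^2>Ct)\qquad(y\in\mathbb R,\ t\ge0).\tag{S.3}$$
In particular, $S_q(y)-S_q(y+t)\le C\sqrt t$. We need two lemmas, proved in Section B.

**Lemma A1.** *If two bivariate distribution functions with continuous margins differ uniformly by at most $\theta$, their score correlations differ by at most $C\sqrt\theta$.*

**Lemma A2.** *Under Conditions 1 and 2, there is $\delta>0$ with the following properties.*

*(i) For each fixed $k$ and any $q_1,\dots,q_k\in\mathcal H_0$, the vectors $(T_{q_a})_{a\le k}$ and $(Y_{q_a})_{a\le k}$ can be coupled to differ by at most $n^{-\delta}$ in every coordinate, outside a negligible event.*

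*(ii) With probability tending to one, ${\rm pv}_q\ge S_q(T_q+n^{-\delta})-Q^{-3}$ for all $q\in\mathcal H_0$.*

*Step 1: non-neighbours.* Let $q\ne q'$ be null and not neighbours. By Lemma A2(i) and (S.3), the distribution functions of $(T_q,T_{q'})$ and $(Y_q,Y_{q'})$ differ by $O(n^{-\delta/2})$. By Lemma A1, the score correlation of $Y_q,Y_{q'}$ is at most $2L^{-2-\gamma}$ for large $n$. Proposition 1 then yields
$$\|\mathcal C_{qq'}\|_{\mathcal S}\le L^{-1-\gamma/3}.\tag{S.4}$$

*Step 2: smoothing.* Fix $\theta\in(0,1/3)$, and let $\psi(y)=\min(1,e^{y/w})$ with $w>0$. Then $0\le\psi'\le\psi/w$. For $\tau\in[1/Q,1)$, define $y_q$ by $S_q(y_q)=\tau$, and put $\psi_q=\psi(Y_q-y_q)$. If $E$ is standard exponential, (S.3) gives
$$\tau\le\mathbb E\psi_q=\mathbb ES_q(y_q-wE)\le\tau\int_0^\infty\frac{e^{-t}\,{\rm d}t}{\mathbb P(\chi_1^2>Cwt)}.$$
The integral tends to one as $w\to0$. Fix $w$ so that it is at most $1+\theta$. Constants may now depend on $\theta$. Define
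$$W_\tau=\frac1{Q\tau}\sum_{q\in\mathcal H_0}\psi_q,\qquad \widehat W_\tau=\frac1{Q\tau}\sum_{q\in\mathcal H_0}\psi(T_q-y_q).$$
Then $\mathbb EW_\tau\le(1+\theta)Q_0/Q$.

*Step 3: variance.* For distinct non-neighbours, let $\phi(\rho)=\mathbb E_\rho(\psi_q\psi_{q'})$, with $\rho$ as in (T4). Gaussian interpolation gives
$$\phi'(\rho)=4\mathbb E_\rho\{\psi'(Y_q-y_q)\psi'(Y_{q'}-y_{q'})\langle G_q,\mathcal C_{qq'}G_{q'}\rangle\}.$$
The $Y_q$ have uniformly exponential tails. Split the expectation according to whether $Y_q\vee Y_{q'}\le CL$. By (S.4), $|\phi'|\le CL^{-\gamma/3}\phi+Q^{-10}$. Gronwall's inequality gives ${\rm Cov}(\psi_q,\psi_{q'})\le CL^{-\gamma/3}\tau^2$.

For neighbours, and for $q=q'$, we use $\mathbb E(\psi_q\psi_{q'})\le2\tau$. Altogether,
$${\rm Var}(W_\tau)\le C\Big(\frac{1+\Delta}{Q\tau}+L^{-\gamma/3}\Big).\tag{S.5}$$

*Step 4: higher moments.* The bound (S.5) is too weak to sum over order $L$ thresholds. Regard $W_\tau$ as a function of the underlying standard normals. Then
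$$\begin{aligned}|\nabla W_\tau|^2&=\frac4{(Q\tau)^2}\sum_{q,q'}\psi'(Y_q-y_q)\psi'(Y_{q'}-y_{q'})\langle G_q,\mathcal C_{qq'}G_{q'}\rangle\\&\le C\max_qY_q\Big(L^{-1-\gamma/3}W_\tau^2+\frac{1+\Delta}{Q\tau}W_\tau\Big).\end{aligned}$$
Suppose that $Q\tau\ge(1+\Delta)L^2$. Put $\gamma'=\min(\gamma/6,1/2)$, and fix an even $k\ge2/\gamma'$.

On the event $\max_qY_q\le C'L$, we have $|\nabla W_\tau|\le CL^{-\gamma'}(1+W_\tau)$. Since $W_\tau\le Q$, the complement contributes at most $Q^{-1}$ to $\mathbb E|\nabla W_\tau|^k$ if $C'$ is large. By (T5),
$$\mathbb E(W_\tau-\mathbb EW_\tau)^k\le CL^{-2}\{1+\mathbb E(W_\tau-\mathbb EW_\tau)^k\}.$$
For large $n$, this implies
$$\mathbb E(W_\tau-\mathbb EW_\tau)^k\le CL^{-2}.\tag{S.6}$$

*Step 5: return to the data.* For $a\le k$, expand $\widehat W_\tau^a$ and apply Lemma A2(i) to each term. Because $\log\psi$ is Lipschitz, $\mathbb E\widehat W_\tau^a=\{1+O(n^{-\delta})\}\mathbb EW_\tau^a$ up to a negligible term. By binomial expansion, $\mathbb E(\widehat W_\tau-\mathbb EW_\tau)^2$ obeys the bound (S.5) when $Q\tau\ge1+\Delta$. Likewise, $\mathbb E(\widehat W_\tau-\mathbb EW_\tau)^k$ obeys (S.6) when $Q\tau\ge(1+\Delta)L^2$. Each bound acquires an additional $O(n^{-\delta})$.

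Let $v_n/(1+\Delta)\to\infty$, and consider the points $(1+\theta)^iv_n/Q<1$, $i\ge0$. There are $O(L)$ of them, and $O(\log L)$ of them have $Q\tau<(1+\Delta)L^2$. Use the second moment at these and the $k$th moment at the rest. The probability that $\widehat W_\tau>\mathbb EW_\tau+\theta$ at some grid point is at most
$$C\Big(\frac{1+\Delta}{v_n}+L^{-\gamma/3}\log L+L^{-1}+Ln^{-\delta}\Big)\to0 .$$

By Lemma A2(ii) and (S.3), with probability tending to one,
$${\rm pv}_q\le\tau\ \Longrightarrow\ S_q(T_q)\le(1+\theta)\tau\qquad\text{for all }q\in\mathcal H_0,\ \tau\ge Q^{-2}.\tag{S.7}$$
For $\tau\in[v_n/Q,1/2]$, choose a grid point $\tau'\in[(1+\theta)\tau,(1+\theta)^2\tau]$. Then (S.7) gives $R_0(\tau)\le Q\tau'\widehat W_{\tau'}$. Since $\theta$ is arbitrary,
$$\sup_{v_n/Q\le\tau\le1/2}\frac{R_0(\tau)}{Q\tau}\le\frac{Q_0}Q+o_{\rm p}(1).\tag{S.8}$$

*Step 6: conclusion.* By (S.7), Lemma A2(i) and (S.3), the probability that some null p-value is at most $\bar\Phi(\sqrt{2L})$ is bounded by $CQ\bar\Phi(\sqrt{2L})+o(1)=o(1)$. This deals with the case in which the set in (1) is empty.

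Otherwise, monotonicity of $R$ gives $Q\hat\tau\le\alpha\{R(\hat\tau)\vee1\}$. Hence ${\rm FDP}\le\alpha R_0(\hat\tau)/(Q\hat\tau)$. For (i), apply (S.8) with $v_n=Q\tau_*$. The FDR bound follows because ${\rm FDP}\le1$.

For (ii), if $\hat\tau<1/2$, letting $\tau\downarrow\hat\tau$ in (1) shows that $Q\hat\tau\ge\alpha R(\hat\tau)$. If $\hat\tau=1/2$, then $Q\hat\tau\ge R(\hat\tau)/2$. Apply (S.8) with $v_n=\alpha\omega_n/2$. $\square$

### A.4 Proofs of Theorems 3 and 4

**Lemma A3.** *Fix $D$ and $2<r<\infty$. Let $y_e=\sigma_eg_e$ for $e\le D$, where the $g_e$ are independent standard normals. As $x\to\infty$, uniformly over $\sigma_e\in[1/4,1]$,*
$$\mathbb P(|y|_r\ge x)\le\{1+o(1)\}\sum_e2\bar\Phi(x/\sigma_e)+o\{\bar\Phi(x)\}.$$

For $r=\infty$, the union bound gives this inequality in every dimension.

Fix $J$ and $\nu'\in(0,1/4)$, with $\nu'<\nu$ in Theorem 3. Put $A=6J/\nu'$, $K=1$ and $b_0=1/2$. For $1\le l\le J$, let
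$$b_l=(1+Al/L)^{-1/2},\qquad M_l=\lceil e^{Al-3l^2}\rceil,$$
and let $h_l$ be the largest power of two not exceeding $Q^{\nu'l/J}$. For $r<\infty$, take $M_0$ to be a large constant. For $r=\infty$, take $M_0=\lfloor p^{\delta_0}\rfloor$ with $\delta_0=\min\{1/(200\kappa),1/2\}$.

Set $\tau_l=\alpha h_l/(2Q)$, which lies in $[\tau_*,1/2]$ for large $n$. Define $x_l$ by
$$2M_l^2\,\bar\Phi(x_l/b_l^2)=\tau_l/5 .$$
Then $x_l^2/(2L)\to1-\nu'l/J$. By Mills' ratio, for $1\le m,m'\le J$,
$$M_mM_{m'}\bar\Phi\{x_l/(b_mb_{m'})\}=\{w_mw_{m'}+o(1)\}\bar\Phi(x_l),\qquad w_m=M_me^{-Am+6lm}.$$
Each $w_m$ lies between $e^{3l^2-3(m-l)^2}$ and twice that number. Hence $\sum_mw_m\le2w_l$, so layer $l$ dominates at $x_l$.

For a crossing pair $q$, the $d^2$ entries of $V_q(g)$ are independent. Those that involve layer 0 contribute at most $2d^2\bar\Phi(2x_l)=o\{\bar\Phi(x_l)\}$ to the sum in Lemma A3. Consequently
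$$H_q(x_l)+Q^{-2}\le\{4/5+o(1)\}\tau_l .\tag{S.9}$$

Let $\mathcal X_l$ be the set of products belonging to the crossing classes of layer $l$. By Lemma 1,
$$|\mathcal X_l|\ge M_l^2P^2/(4h_l)\ge M_l^2Q/(8h_l).$$
Let $\mathcal E_l$ be the event that $b_l^2|\xi_\chi|\ge x_l+t_n$ for some $\chi\in\mathcal X_l$. Then (S.1) applies with $\mu=\alpha/80$, so $\mathbb P(\mathcal E_l)\ge\alpha/82$ for large $n$. The events $\mathcal E_1,\dots,\mathcal E_J$ involve different layers and are independent.

Suppose that some $\mathcal E_l$ occurs, together with the event in Proposition 3(i). By (S.9), a whole class of at least $h_l/2=Q\tau_l/\alpha$ pairs has p-values at most $\tau_l$. Thus ${\rm FDP}=1$, and
$$\liminf{\rm FDR}\ge1-(1-\alpha/82)^J .$$

For Theorem 3, choose $J$ so that the right side exceeds $1-\epsilon$. Then choose $M_0$ by Proposition 3(iv). Part (iii) gives $\Delta(\gamma)\le JQ^{\nu'}=o(p^{2\nu})$.

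For Theorem 4, Proposition 3(iv) gives $\bar\varrho\le p^{-\delta_0/100}$ for each fixed $J$ and all large $n$. The constants in Proposition 2 do not depend on $J$. We may therefore let $J\to\infty$ slowly enough to retain this bound and obtain ${\rm FDR}\to1$.

Since Proposition 3(i) covers exact p-values, Remark 3 follows as well. $\square$

## B Additional technical proofs

### B.1 Proof of Proposition 1

Rescale so that $\mathbb E\|G\|^2=\mathbb E\|G'\|^2=1$, and let $\zeta,\zeta'$ be the two scores. Both are even functions of the Gaussian variables. Their Hermite expansions give
$${\rm Cov}_\rho(\zeta,\zeta')=\sum_{k\ge1}a_k\rho^{2k},\qquad\sum_k|a_k|\le1 .$$
By (T4) and Hoeffding's covariance identity, this covariance lies in $[0,\varrho]$ for all $\rho\in[0,1]$. The polynomial $\sum_{k\le D}a_kt^k$ is thus bounded in modulus by $\varrho+2^{-D}$ on $[0,1/2]$. Markov's inequality for polynomial derivatives gives $a_1\le4D^2(\varrho+2^{-D})$. With $D=\lceil\log_2(2/\varrho)\rceil$, we obtain $a_1\le C\varrho\log^2(2/\varrho)$.

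It remains to show that $a_1\ge c\|\mathcal C\|_{\mathcal S}^2$. In principal coordinates, write $Y=\|G\|^2=\sum_m\lambda_mg_m^2$, with distribution function $F$. Use primes for $G'$, and put $\rho_{mm'}=\mathbb E(g_mg'_{m'})$. Since $\zeta$ is even in each $g_m$, its degree-two Hermite component is $\sum_m\beta_m(g_m^2-1)$, where $\beta_m={\rm Cov}(\zeta,g_m^2)/2$. Therefore
$$a_1=2\sum_{m,m'}\beta_m\beta'_{m'}\rho_{mm'}^2,\qquad\|\mathcal C\|_{\mathcal S}^2=\sum_{m,m'}\lambda_m\lambda'_{m'}\rho_{mm'}^2 .$$
So it suffices to prove $\beta_m\ge c\lambda_m$.

As $(\Phi^{-1})'\ge1$, the variable $\zeta-F(Y)$ is nondecreasing in $g_m^2$. Hence $2\beta_m\ge{\rm Cov}\{F(Y),g_m^2\}$. The size-biased version of $\chi_1^2$ is $\chi_3^2$. With an independent $\chi_2^2$ variable and an independent copy $Y^*$ of $Y$, it follows that
$${\rm Cov}\{F(Y),g_m^2\}=\mathbb EF(Y+\lambda_m\chi_2^2)-\mathbb EF(Y)=\tfrac12\mathbb E\,e^{-|Y-Y^*|/(2\lambda_m)}.$$
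The interval $[0,2]$ has $Y$-probability at least $1/2$, and splits into at most $3/\lambda_m$ intervals of length at most $\lambda_m$. By Cauchy–Schwarz, $\mathbb P(|Y-Y^*|\le\lambda_m)\ge\lambda_m/12$. Thus $\beta_m\ge c\lambda_m$. $\square$

### B.2 Proof of Lemma 1

We use the classical two-to-one property of differences of the cube map in characteristic two (Nyberg, 1994). Identify the nodes with the field $\mathbb F$ of order $P$, so that the halves are the level sets of a nonzero linear map $\sigma:\mathbb F\to\mathbb F_2$. Choose an additive subgroup $\mathbb K$ of order $h$, and put
$$\ell(j)=(j,\,j^3+\mathbb K)\in\mathbb F\times\mathbb F/\mathbb K .$$
Attach independent signs to a basis of this binary vector space, and let $\chi_v$ be the character corresponding to the vector $v$. With further independent signs $\pi_{0m},\pi_{1m}$, set $s_{jm}=\chi_{\ell(j)}\pi_{\sigma(j)m}$. These characters are distinct, nonconstant, and independent in $m$.

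Classify pairs by $\ell(j)+\ell(k)$. This sum determines $\sigma(j)+\sigma(k)$, and
$$s_{jm}s_{km'}=\chi_{\ell(j)+\ell(k)}\pi_{\sigma(j)m}\pi_{\sigma(k)m'}.$$
This proves (i), (ii) and the first claim of (iii).

To count, fix $w=j+k\ne0$. Then $j^3+k^3=wj^2+w^2j+w^3$. The additive map $j\mapsto wj^2+w^2j$ has kernel $\{0,w\}$. Its image is the hyperplane $\mathbb H_w=w^3\ker({\rm Tr})$. A class with this $w$ therefore contains $|\mathbb K\cap\mathbb H_w|\in\{h/2,h\}$ unordered pairs.

Size $h$ occurs only if $w^{-3}$ lies in the annihilator of $\mathbb K$ under the trace form. That set has $P/h$ elements, so at most $3P/h$ values of $w$ qualify, each accounting for $P/2$ pairs. The number of classes is at least
$$\frac{P(P-1)/2-3P^2/(2h)}{h/2}\ge\Big(1-\frac4h\Big)\frac{P^2}h.\qquad\square$$

### B.3 Proof of Proposition 2

The curves are continuous and uniformly bounded. They are centred and mutually uncorrelated, because all the $s_{ja}$ are distinct nonconstant characters. Given $U_j$, the curve $X_j$ is a series with independent signs. Since $U_j\le1$ and $\mathbb EU_j^2\ge1/2$, we have $\mathbb E\exp\langle x,X_j\rangle\le\exp\langle x,\Sigma_{jj}x\rangle$. This verifies Condition 1.

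Let $w_{ja}$ be the squared $L_2$ norm of the $a$th term inside the parentheses in (4). Then $w_{ja}\le Ca^{-2}$ and $w_{j1}\ge c$. Collect the terms of $z_q$ by character. The resulting coefficient functions have disjoint supports. The positive eigenvalues of $\Gamma_q$ are therefore
$$(\mathbb EU_1^2)^2\sum_{(a,a'):\,s_{ja}s_{ka'}=\chi}w_{ja}w_{ka'},$$
one for each of the infinitely many characters $\chi$ that occur. These are different polynomials in the $\theta$'s, so almost every choice of the $\theta$'s makes them distinct for all $q$. Moreover, $\lambda_{q1}\ge c$ and
$$\sum_m\lambda_{qm}^{2/3}\le\sum_aw_{ja}^{2/3}\sum_{a'}w_{ka'}^{2/3}\le C.$$
This gives Condition 2 with $\eta=3/2$.

Finally, condition on everything except the $n$ observed copies of $U_j$. Then $N_q$ is a seminorm of that vector. It is not the zero seminorm, because $X_{1k}\ne\bar X_k$ almost surely. Its level sets are Lebesgue-null, so $F_q$ is continuous. $\square$

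### B.4 Proof of Proposition 3

We have $\|X_j-X_j^\circ\|_\infty=O(n^{-2})$. Outside a negligible event, replacing $X$ by $X^\circ$ changes $N_q$ and $\|\widehat G_q\|_r$ by $O(n^{-1})$. For $X^\circ$, the $L_r$ norms are $\ell_r$ norms of $d\times d$ arrays, and $|\cdot|_r\le|\cdot|_2$.

Outside a negligible event, all $|\xi_\chi|$ involved are at most $\log n$. The centring and the divisor $n-1$ then give $\big|N_q-|V_q(\xi)|_r\big|\le n^{-1/6}$.

The distinct characters in $V_q$ and $V_{q'}$ are orthonormal, and there are at most $2d^2$ of them. Apply (T1) with $\beta=(2d^2/n)^{1/2}$. This couples $(N_q,N_{q'})$ with $(N_q^G,N_{q'}^G)$ to within $2n^{-1/6}$ in each coordinate, outside a negligible event.

By Hoeffding's inequality, outside a negligible event the covariance matrix of the bootstrap array is entrywise within $n^{-2/5}$ of that of $V_q(g)$. The difference has trace norm at most $d^3n^{-2/5}\le n^{-0.37}$. By (T3), given such data, $\|\widehat G_q\|_r$ can also be coupled with a copy of $N_q^G$ to within $2n^{-1/6}$, outside a negligible event. Since $3n^{-1/6}\le t_n$ for large $n$, (i) follows.

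In polar coordinates, $N_q^G$ is a chi variable times an independent factor that is at least $b_0^2/d$. Its density is therefore at most $Cd$. The two joint distribution functions differ by $O(dn^{-1/6})$, and Lemma A1 gives (ii).

If $q$ and $q'$ share no class in any layer, they share no character. Then $N_q^G$ and $N_{q'}^G$ are independent, so (iii) follows from (ii).

For (iv), let $B_q$ be the $\ell_r$ norm of the entries of $V_q(g)$ that involve layer 0, and let $A_q$ be that of the other entries. The $B_q$ are independent across $q$.

If $r<\infty$, then $(N_q^G)^r=A_q^r+B_q^r$ and $\mathbb EA_q^r\le Cd_1^2$. For any $t>0$, the distribution functions of $(N_q^G,N_{q'}^G)$ and $(B_q,B_{q'})$ differ by at most
$$Cd_1^2/t+2\sup_y\mathbb P(y\le B_q^r\le y+t).$$
One independent summand of $B_q^r$ is a sum of $M_0^2$ independent copies of $|b_0^2g|^r$. By the central limit theorem, the supremum tends to zero as $M_0\to\infty$, uniformly in $n$. Let $M_0\to\infty$ and then $t\to\infty$, and apply Lemma A1 and (ii).

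If $r=\infty$, then $N_q^G=A_q\vee B_q$. With $y=\sqrt{\log M_0}/4$,
$$\mathbb P(N_q^G\ne B_q)\le\mathbb P(A_q>y)+\mathbb P(B_q\le y)\le2d_1^2M_0^{-1/32}+\{1-2\bar\Phi(4y)\}^{M_0^2}.$$
The last term is at most $e^{-M_0}$ for large $M_0$. Lemma A1 and (ii) again finish the proof. $\square$

### B.5 Proof of Lemma A1

Copulas are 1-Lipschitz in each argument, so the two copulas differ by at most $3\theta$. By the Fréchet bounds, their difference at $\{\Phi(s),\Phi(t)\}$ is also at most $\min\{\bar\Phi(|s|),\bar\Phi(|t|)\}$. Hoeffding's identity bounds the difference of the score correlations by
$$\iint(3\theta)^{1/2}\,\bar\Phi(|s|)^{1/4}\,\bar\Phi(|t|)^{1/4}\,{\rm d}s\,{\rm d}t\le C\sqrt\theta.\qquad\square$$

### B.6 Proof of Lemma A2

Integrate the sub-Gaussian bound in Condition 1 over a finite-dimensional Gaussian $x$, and let the dimension grow. This gives $\mathbb E\exp(c\|Z_j\|_2^2)\le2$, and the same bound for $\sqrt n\bar Z_j$. In particular, $\|z_q\|_2$ has uniformly exponential tails. All bounds below hold outside negligible events.

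Truncate each $z_{iq}$ at norm $\log^2n$ and recentre. This changes the sums negligibly, and changes their joint covariance negligibly in trace norm. By (T2),
$$\Big\|\sqrt n\widehat\Sigma_q-n^{-1/2}\sum_iz_{iq}\Big\|_2=O(n^{-1/2}\log^2n).$$

Project onto the first $D=\lfloor n^{1/10}\rfloor$ eigenfunctions of $\Gamma_q$. By Condition 2 and (T2), the remainder of the normalized sum has norm $O(D^{(1-\eta)/2}\log n+n^{-1/2}\log^4n)$. The same bound holds for the remainder of $G_q$.

Apply (T1) in dimension $kD$, with $\beta=O(n^{-1/2}\log^2n)$ and $t=n^{-1/10}$. Then use (T3) to undo the truncation. The norms are coupled to within a fixed negative power of $n$. They are $O(\log n)$, so the same is true of their squares. This proves (i).

Let $\widehat\Gamma_q$ be the conditional covariance of $\widehat G_q$, with eigenvalues $\hat\lambda_{qm}$. Apply the same truncation and (T2) to $z_{iq}\otimes z_{iq}$ and to $\|z_{iq}\|_2^2$. Together with the bounds on the sample means, this gives
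$$\|\widehat\Gamma_q-\Gamma_q\|_{\mathcal S}+|{\rm tr}\,\widehat\Gamma_q-{\rm tr}\,\Gamma_q|\le n^{-1/3}.$$
Use Weyl's inequality for the first $D$ eigenvalues and the trace for the rest. We obtain
$$\sum_m|\hat\lambda_{qm}-\lambda_{qm}|\le(2D+1)n^{-1/3}+CD^{1-\eta}.$$
Build the two chi-square mixtures from the same normal variables. Outside an event of negligible conditional probability, they differ by at most $\log^2n$ times this bound. Decreasing $\delta$ if necessary proves (ii). $\square$

### B.7 Proof of Lemma A3

Let $y_*=|y|_\infty$, $\rho^2=|y|_2^2-y_*^2$ and $a=(r-2)/(2r)$. Suppose that $|y|_r\ge x$.

If $\rho\le x^a$, then $y_*^r\ge x^r-x^{ar}$. Hence $y_*\ge x-x^{-r/2}=x-o(1/x)$. A union bound gives the first term of the lemma.

If $\rho>x^a$, use $|y|_r^r\le y_*^{r-2}|y|_2^2$ and the weighted arithmetic–geometric mean inequality. They give
$$x^2\le|y|_2^2-(1-2/r)\rho^2 .$$
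This case therefore has probability at most $\mathbb P\{\chi_D^2\ge x^2+(1-2/r)x^{2a}\}=o\{\bar\Phi(x)\}$. $\square$
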